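# COMPOSITIONAL AUC TRAINING OF A LINEAR MODEL IS CLS-COMPLETE BEYOND INNER STEP SIZE $1/\ell$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compositional training minimizes an AUC loss evaluated after one gradient step on the cross-entropy (CE) loss. Known methods reach an $\epsilon$-stationary point in time polynomial in $1/\epsilon$. We determine when this can be improved to time polynomial in the input size and $\log(1/\epsilon)$ for a linear model with the AUC square loss or AUC margin loss. In this setting both ingredient losses are convex. Let $\alpha$ be the inner step size and $\ell$ the smoothness constant of the CE loss. If $\alpha\ell\le1$, an $\epsilon$-global minimizer can be computed in polynomial time. For every fixed rational value $\alpha\ell>1$, finding even an $\epsilon$-stationary point is CLS-complete when $\epsilon$ is given in binary. Hardness holds for every fixed rational imbalance ratio. It also holds on $n$ examples when both $\alpha\ell$ and the condition number of the AUC loss are at most $1+2^{-n}$. The main step is of independent interest: it is CLS-hard to find an approximate stationary point of $\|\nabla\varphi\|^2$, even when $\varphi$ is $\sum_jx_j^4$ plus a quadratic.

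## 1 INTRODUCTION

Yuan et al. (2022) proposed to train a classifier on imbalanced data by minimizing

$$F(w)=L_{\rm AUC}\big(w-\alpha\nabla L_{\rm AVG}(w)\big),\tag{1}$$

where $L_{\rm AVG}$ is the averaged CE loss and $L_{\rm AUC}$ is a surrogate for the area under the ROC curve. Their algorithm drives the mean squared gradient norm to zero at the rate $O(1/\sqrt T)$, which is also the nonconvex rate of SGD on an ordinary averaged loss. Measured this way, composing the two losses appears to cost nothing.

Linear models put this impression to a sharper test. For them the CE loss, the AUC loss and their positive linear combinations are all convex, and the AUC loss can be minimized exactly in polynomial time. Oracle lower bounds do not apply, because the algorithm sees the whole training set and knows both losses. This leaves the following question.

*When is the composition of these two convex losses tractable to high accuracy?*

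We answer it in terms of CLS, the class that captures gradient descent on arbitrary smooth functions over a box (Daskalakis & Papadimitriou, 2011; Fearnley et al., 2023). This class equals PPAD $\cap$ PLS and is believed not to be solvable in polynomial time.

The difficulty is that stationarity is a weak requirement. Minimizing (1) amounts to solving the equation $w-\alpha\nabla L_{\rm AVG}(w)=u^*$ for an AUC minimizer $u^*$. A stationary point need not solve this equation, since it may lie where the Jacobian of the inner step is singular. A lower bound for stationarity must therefore hide all these spurious points too, on all of $\mathbb R^d$, without constraints or a freely chosen loss. Our contributions are as follows.

- We prove a sharp threshold for linear models. Finding an $\epsilon$-stationary point and finding an $\epsilon$-global minimizer of (1) take polynomial time when $\alpha\ell\le1$. Both are CLS-complete for each fixed rational $\alpha\ell>1$. The hard training sets are unweighted and have feature norms at most 2.
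- We prove that finding an approximate stationary point of the squared residual of the system $4x_j^3+(Ax)_j+b_j=0$, with $A$ symmetric, is CLS-hard. The proof rests on reductions that control every stationary point of $\|\nabla\varphi\|^2$, including those with $\nabla\varphi\ne0$.

## 2 RELATED WORK

**Compositional AUC Maximization.** Objective (1) combines the min-max AUC losses of Ying et al. (2016) and Yuan et al. (2021) with an inner step like that of MAML (Finn et al., 2017). Subsequent work improves sample complexity or weakens the assumptions on the dual variable; see Zhang et al. (2026) and the references there. These rates are polynomial in $1/\epsilon$. Maximizing the 0-1 AUC of a linear model is NP-hard (Zhou & Skiena, 2023), but the convex surrogates considered here remove that source of hardness.

**Oracle Lower Bounds.** Stochastic first-order methods need $\Omega(\epsilon^{-4})$ queries for nonconvex minimization (Arjevani et al., 2023) and $\Omega(\epsilon^{-6})$ queries for bilevel optimization (Gu et al., 2026). These bounds use specially designed functions hidden behind an oracle. Ours is conditional, but it concerns the actual losses in (1) and allows full access to the data.

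**Complexity of Stationary Points.** Finding a KKT point over a box is CLS-complete for functions given by circuits (Fearnley et al., 2023), for polynomials of degree five (Babichenko & Rubinstein, 2021), and for quadratics (Fearnley et al., 2024). The last result is our starting point, and it has since been extended to unary coefficients (Deligkas et al., 2026). Without constraints, stationarity is PLS-complete for general bounded smooth functions (Hollender & Zampetakis, 2023). It is NP-hard for general low-degree polynomials, where a short solution need not exist (Ahmadi & Hall, 2026). None of these results covers (1), whose only freedom is the training set and the step size. Spurious stationary points of $\|\nabla\varphi\|^2$ are a familiar obstacle in numerical saddle search (Doye & Wales, 2002).

**Techniques We Borrow.** Lemma 2 uses squared penalties whose multipliers carry out backpropagation, as in Fearnley et al. (2024). Inverting a gradient step through a proximal problem, as in Appendix A, appears in Lee et al. (2016). The final embedding uses the classical Landau expansion of $\log\cosh$ to fourth order.

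## 3 THE COMPLEXITY OF COMPOSITIONAL TRAINING

**Notations.** Norms are Euclidean or spectral. Powers and scalar functions act on vectors coordinatewise, and $\Pi_\Omega$ is projection onto $\Omega$. The training set consists of $n$ pairs $(x_i,y_i)\in\mathbb Q^d\times\{\pm1\}$, of which a fraction $p\in(0,1)$ is positive. We call $p$ the imbalance ratio. The model assigns the score $w^\top x$. We write

$$L_{\rm AVG}(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_iw^\top x_i}\big),\qquad \ell=\frac1{4n}\Big\|\sum_ix_ix_i^\top\Big\|,\qquad h(w)=w-\alpha\nabla L_{\rm AVG}(w).$$

Note that $\ell=\|\nabla^2L_{\rm AVG}(0)\|$ is the exact Lipschitz constant of $\nabla L_{\rm AVG}$.

**AUC losses.** Let $\mu_\pm$ be the class means, $\delta=\mu_+-\mu_-$, and $S$ the sum of the two class covariance matrices. We use margin 1, as in the experiments of Yuan et al. (2022). Minimizing their loss over its two auxiliary centering variables gives

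$$L_{\rm AUC}(u)=p(1-p)\Big[u^\top Su+\max_{\theta\in\Omega}\big(2\theta(1-\delta^\top u)-\theta^2\big)\Big].$$

Here $\Omega=\mathbb R$ for the square loss, and $\Omega=[0,\bar\theta]$ with a fixed rational $\bar\theta>0$ for the margin loss. In both cases $L_{\rm AUC}$ is convex and nonnegative, and

$$\nabla L_{\rm AUC}(u)=2p(1-p)\big[Su-\Pi_\Omega(1-\delta^\top u)\,\delta\big].\tag{2}$$

### 3.1 A THRESHOLD IN THE INNER STEP SIZE

An instance consists of a training set and positive rationals $\alpha,\epsilon$, all written in binary. We study two search problems.

- STATIONARY: find a rational $w$ with $\|\nabla F(w)\|\le\epsilon$.
- MINIMIZE: find a rational $w$ with $F(w)\le\inf F+\epsilon$.

Since $F$ is transcendental, we say that a problem is in CLS if it reduces in polynomial time to a CLS problem.

**Theorem 1.** *For either AUC loss and every $\alpha>0$, we have $\min F=\min L_{\rm AUC}$. STATIONARY reduces to MINIMIZE, and both are in CLS. On instances with $\alpha\ell\le1$, both can be solved in polynomial time.*

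Our main result shows that the range $\alpha\ell\le1$ cannot be enlarged.

**Theorem 2.** *Fix either AUC loss and a rational $p\in(0,1)$. STATIONARY is CLS-hard on instances with imbalance ratio $p$ and $\max_i\|x_i\|\le2$, under either one of the following restrictions:*

*(a) $\alpha\ell\le1+2^{-n}$, and $L_{\rm AUC}$ is strongly convex with condition number at most $1+2^{-n}$;*

*(b) $\alpha\ell=\tau$, where $\tau>1$ is any fixed rational.*

*In both cases, STATIONARY and MINIMIZE are therefore CLS-complete.*

**Remark:** Yuan et al. (2022) measure the gradient jointly in $w$ and the centering variables $a,b$. Their function is
$$\bar F(w,a,b)=F(w)+p(1-p)\big[(a-\mu_+^\top h(w))^2+(b-\mu_-^\top h(w))^2\big].$$
Since $\nabla F=\nabla_w\bar F+\nabla h\,(\mu_+\partial_a\bar F+\mu_-\partial_b\bar F)$, the hardness applies to their criterion as well.

**Remark:** The hard instances use exponentially small $\epsilon$. High accuracy is essential, because these instances can be solved in time polynomial in their size and $1/\epsilon$ (Appendix A).

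### 3.2 STATIONARY POINTS OF A SQUARED GRADIENT NORM

For a smooth function $\varphi$, define
$$\mathcal G\varphi=\nabla\big(\tfrac12\|\nabla\varphi\|^2\big)=\nabla^2\varphi\,\nabla\varphi .$$
When the features are nearly orthonormal and $\alpha\ell$ is close to 1, the linear part of $h$ almost cancels and the cubic term of the sigmoid takes over. After rescaling, $\nabla F$ is then close to $\mathcal G\varphi$ for a quartic $\varphi$. This reduces Theorem 2 to the following statement.

**Theorem 3.** *Given a rational symmetric matrix $A$, a rational vector $b$ and a rational $\epsilon>0$, all in binary, it is CLS-hard to find $x$ with $\|\mathcal G\varphi(x)\|\le\epsilon$, where*
$$\varphi(x)=\sum_jx_j^4+\tfrac12x^\top Ax+b^\top x.\tag{3}$$

Hardness of solving $\nabla\varphi=0$ would not suffice. For example, if $\varphi(x)=x^4-6x^2+9x$, then $\mathcal G\varphi(1)=0$ although $\varphi'(1)=1$.

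**How spurious points are hidden.** We start from a positive quartic $f$ whose stationary points are hard to find. We tie a new variable $z$ to $f(x)$ by a penalty and shrink the $x$-coordinates, so that the graph $z=f(x)$ is nearly vertical wherever $\nabla f$ is not small. Along such a graph, the gradient norm of the potential $z^{32}$ is essentially an increasing function of $f$. It can therefore be stationary only where $f$ nearly is (Lemma 3). Two further reductions, applied alternately, lower the degree to four and produce the form (3) (Lemmas 4 and 5).

## 4 CONCLUSIONS

For linear models, compositional training is solvable in polynomial time up to $\alpha=1/\ell$. Immediately beyond this step size, high-accuracy stationarity is as hard as any problem in CLS, even though the two losses and their positive linear combinations remain convex. Our results concern one inner step and no weight decay. We leave open the complexity of stationarity with several inner steps.

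## A PROOF OF THEOREM 1

The function $L_{\rm AUC}$ is bounded below and is a convex quadratic on each of at most three polyhedral pieces, so it attains its minimum. By (2), the equation $\nabla L_{\rm AUC}=0$ is a linear feasibility problem on each piece. Hence a rational minimizer $u^*$ can be computed in polynomial time.

Let $X=\max_i\|x_i\|_1$ and $\mathcal B=\{w:\|w-u^*\|_\infty\le\alpha X\}$. Define
$$\Phi(w)=\tfrac12\|w-u^*\|^2-\alpha L_{\rm AVG}(w),\qquad M(w)=u^*+\alpha\nabla L_{\rm AVG}(w).$$
Then $\nabla\Phi(w)=h(w)-u^*=w-M(w)$, and $\Phi$ is $\beta_1$-smooth with $\beta_1=1+\alpha X^2$. Since $\|\nabla L_{\rm AVG}\|\le X$, the function $\Phi$ is coercive and $M$ maps into $\mathcal B$. Thus $\Phi$ has a minimizer, which lies in $\mathcal B$ and satisfies $h(w)=u^*$. This proves $\min F=\min L_{\rm AUC}$.

The AUC loss is $\beta_2$-smooth with $\beta_2=1+\operatorname{tr}S+\|\delta\|^2$, and $\|\nabla h\|\le\beta_1$. Therefore
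$$\frac{\|\nabla F(w)\|^2}{2\beta_1^2\beta_2}\le F(w)-\min F\le\frac{\beta_2}2\|\nabla\Phi(w)\|^2 .$$
The first inequality reduces STATIONARY to MINIMIZE. The second reduces MINIMIZE to finding $w$ with $\|\nabla\Phi(w)\|\le\eta$ for a given $\eta>0$. Both $\Phi$ and $\nabla\Phi$ can be evaluated to any polynomial number of bits in polynomial time.

If $\alpha\ell\le1$, then $\Phi$ is convex. The ellipsoid method on $\mathcal B$ finds $w$ with $\Phi(w)\le\min\Phi+\eta^2/(2\beta_1)$ in polynomial time, and this implies $\|\nabla\Phi(w)\|\le\eta$.

For general $\alpha$, we seek an approximate fixed point of the Lipschitz map $M:\mathcal B\to\mathcal B$. This reduces to a PPAD problem (Papadimitriou, 1994). Also, the step
$$w\mapsto w-\nabla\Phi(w)/\beta_1=(1-1/\beta_1)w+M(w)/\beta_1$$
stays in $\mathcal B$ and lowers $\Phi$ by at least $\|\nabla\Phi(w)\|^2/(2\beta_1)$. Round the step and the potential to sufficiently fine grids, using polynomially many bits. The rounded potential then decreases whenever $\|\nabla\Phi(w)\|>\eta$, which gives a reduction to a PLS problem. Since CLS = PPAD $\cap$ PLS (Fearnley et al., 2023), the theorem follows. $\square$

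Finally, $\Phi(u^*)-\min\Phi\le\alpha^2X^2/2$. Started at $u^*$, the same iteration therefore reaches accuracy $\eta$ within $1+\beta_1\alpha^2X^2/\eta^2$ steps. The instances in Appendix C have $\alpha$ and $X$ polynomial in $d$, which justifies the second remark in Section 3.1.

## B PROOF OF THEOREM 3

**Conventions.** Each reduction takes an instance with accuracy $\epsilon\le1$ and introduces new parameters. The notation $O(\cdot)$ hides a factor at most $2^{\mathrm{poly}(s)}$, where $s$ is the bit length of the instance being reduced, including $\epsilon$. In particular, $1/\epsilon=O(1)$. Hidden factors depend neither on the new parameters nor on the point under consideration. A "large" or "small" parameter is $2^{\pm\mathrm{poly}(s)}$ for a sufficiently large fixed polynomial, so it has polynomial bit length. Every polynomial that we output has degree at most 32.

For even $D\ge4$ and $2\le r<D$, let $\mathcal P(D,r)$ be the class of rational polynomials $\sum_jx_j^D+q(x)$ with $\deg q\le r$. Let $\mathcal S(D,r)$ be the subclass in which $q$ is a quadratic plus a sum of univariate polynomials. For a class $\mathcal C$, the problem $\mathrm{RES}(\mathcal C)$ asks, given $\varphi\in\mathcal C$ and $\epsilon$, for a rational $x$ with $\|\mathcal G\varphi(x)\|\le\epsilon$.

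We use the following published result.

**Theorem 4** (Fearnley et al., 2024). *Given a rational quadratic $q$ and $\epsilon>0$ in binary, it is CLS-hard to find $x\in[-1,1]^d$ such that, for every $i$, $x_i<1$ implies $\partial_iq(x)\ge-\epsilon$, and $x_i>-1$ implies $\partial_iq(x)\le\epsilon$.*

The proof of Theorem 3 needs five lemmas.

**Lemma 1.** *Let $\varphi\in\mathcal P(D,r)$. If $\|\mathcal G\varphi(x)\|\le\eta(1+\|x\|)^{2D-3}$ with $\eta$ small, then $\|\mathcal G\varphi(x)\|\le\epsilon$.*

*Proof.* We have
$$\mathcal G\varphi(x)=D^2(D-1)\,x^{2D-3}+O\big((1+\|x\|)^{2D-4}\big).\tag{4}$$
For small $\eta$, the hypothesis forces $x=O(1)$. Hence $\mathcal G\varphi(x)=O(\eta)$. $\square$

**Lemma 2.** *Given $\epsilon$ and a quartic $f$ whose degree-four part is $\sum_jc_jx_j^4$ with all $c_j>0$, it is CLS-hard to find $x$ with $\|\nabla f(x)\|\le\epsilon$.*

*Proof.* Take an instance $(q,\epsilon)$ of Theorem 4. Let $2^k$ be large, with $k$ even, and put $K=2^{20k}$. In variables $s_{ij}$, $0\le j\le k$, with $s_{i0}=x_i$, define
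$$f=q(x)+\sum_i\Big[\frac K2\sum_{j<k}e_{ij}^2+\frac14s_{ik}^4\Big],\qquad e_{ij}=s_{ij}^2-s_{i,j+1}.$$
This has the required form. Suppose $\|\nabla f\|\le2^{-10k}$, and put $\lambda_{ij}=Ke_{ij}$. The partial derivatives of $f$ are
$$\partial_iq+2s_{i0}\lambda_{i0},\qquad 2s_{ij}\lambda_{ij}-\lambda_{i,j-1}\quad(0<j<k),\qquad s_{ik}^3-\lambda_{i,k-1}.\tag{5}$$
Consequently
$$\sum_{i,j}2^js_{ij}\frac{\partial f}{\partial s_{ij}}=x^\top\nabla q+\sum_i\Big[\sum_{j<k}2^{j+1}Ke_{ij}^2+2^ks_{ik}^4\Big].$$

Let $M=\max|s_{ij}|$. The left side is $O(M)$, so every $Ke_{ij}^2$ and every $2^ks_{ik}^4$ is $O(1+M^2)$. If $M\ge2$, then at an index attaining $M$ either $j=k$ or $e_{ij}\ge M^2/2$. Both cases give $2^kM^4=O(M^2)$, which is impossible. Hence $M<2$ and $e_{ij}=O(2^{-10k})$.

The errors $\Delta_j=|s_{ij}-x_i^{2^j}|$ satisfy $\Delta_{j+1}\le5\Delta_j+|e_{ij}|$ as long as $\Delta_j\le1$. By induction, $\Delta_j=O(5^k2^{-10k})$ and $|x_i|^{2^j}\le3$ for all $j\le k$. Unrolling (5) gives
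$$2s_{i0}\lambda_{i0}=2^ks_{i0}s_{i1}\cdots s_{i,k-1}s_{ik}^3+O(4^k2^{-10k}).$$
Replacing each $s_{ij}$ by $x_i^{2^j}$ costs $O(k\,30^k2^{-10k})$. With the odd exponent $m=2^{k+2}-1$, we obtain
$$\partial_iq(x)+2^kx_i^m=O(2^{-k}),\qquad |x_i|\le1+2^{1-k}.$$

Round every $x_i$ with $|x_i|>1-2^{-k/2}$ to its sign. This changes $\nabla q$ by $O(2^{-k/2})$. At a rounded coordinate, $\operatorname{sign}(x_i)\,\partial_iq\le O(2^{-k/2})$. At any other coordinate, $2^k|x_i|^m\le2^k\exp(-2^{k/2})$, so $\partial_iq=O(2^{-k/2})$. The rounded point solves the instance. $\square$

**Lemma 3.** *The problem of Lemma 2 reduces to $\mathrm{RES}(\mathcal P(32,8))$.*

*Proof.* Add a constant of size $O(1)$ so that $f\ge4+\|x\|^2$. Let $D=32$, let $\Lambda$ be large, and define
$$P(X,z)=\sum_jX_j^D+z^D+\tfrac12\big(z-f(\Lambda X)\big)^2\in\mathcal P(32,8).$$
Suppose $\|\mathcal GP(X,z)\|\le1/\Lambda$. We show that $x=\Lambda X$ satisfies $\|\nabla f(x)\|\le\epsilon$. Put $U(x)=\Lambda^{-D}\sum_jx_j^D$ and
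$$y=z-f(x),\qquad g=\nabla U-y\nabla f,\qquad t=y+Dz^{D-1},\qquad v=D(D-1)z^{D-2}\ge0 .$$
Then $R=\frac12\|\nabla P\|^2=\frac12(\Lambda^2\|g\|^2+t^2)$. Computing $\partial_zR$ and $\nabla_xR+(\partial_zR)\nabla f$ yields
$$\big|(1+v)t-\Lambda^2g^\top\nabla f\big|\le1/\Lambda,\tag{6}$$
$$\big\|\Lambda^2(\nabla^2U-y\nabla^2f)g+vt\nabla f\big\|\le(1+\|\nabla f\|)/\Lambda.\tag{7}$$

*Step 1: $x=O(1)$.* Let $e=(\nabla^2f)x-3\nabla f$, a polynomial map of degree at most two. By comparing leading terms, there is $R_0=O(1)$ such that $\|x\|\ge R_0$ implies
$$\|\nabla f\|\ge2\|x\|\ge2,\qquad x^\top\nabla f\ge1,\qquad\nabla U^\top\nabla f\ge0,\qquad\|e\|\le\|\nabla f\|.$$
The third condition does not depend on $\Lambda$. Assume $\|x\|\ge R_0$. Pair the vector in (7) with $x$ and use $(\nabla^2U)x=(D-1)\nabla U$ to get
$$\Lambda^2W+vt\,x^\top\nabla f\le\|x\|(1+\|\nabla f\|),\qquad W=3\|g\|^2+(D-4)g^\top\nabla U-y\,g^\top e.\tag{8}$$

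Suppose first that $z<f/2$. Then $y\le-2$ and $g=\nabla U+|y|\nabla f$. It follows that $g^\top\nabla U\ge0$, $g^\top\nabla f\ge0$ and $\|g\|\ge|y|\|\nabla f\|$. Hence $W\ge2\|g\|^2\ge8\|\nabla f\|^2$, and (6) gives $vt\ge-1$. Now (8) implies $8\|\nabla f\|^2\le\|x\|(1+2\|\nabla f\|)$, contradicting $\|\nabla f\|\ge2\|x\|\ge2$.

Thus $z\ge f/2\ge2$ and $y\ge-z$. This gives $t\ge z^{D-1}$ and $vt\ge(\|x\|^2/2)^{2D-3}$. Since $|y|\|e\|\le\|g\|+\|\nabla U\|$,
$$W\ge2\|g\|^2-(D-3)\|g\|\|\nabla U\|\ge-D^2\|\nabla U\|^2 .$$
Also $\Lambda^2\|\nabla U\|^2\le D^2\|x\|^{2D-2}$. Then (8) gives $\|x\|^{4D-6}=O(\|x\|^{2D-2})$, so $x=O(1)$.

*Step 2: $\|\nabla f(x)\|\le\epsilon$.* Suppose otherwise, so that $1/\|\nabla f\|=O(1)$. By Step 1, $\nabla U$ and $\nabla^2U$ are $O(\Lambda^{-D})$, and (6) becomes
$$(1+v)t+\Lambda^2y\|\nabla f\|^2=O(1).$$
If $y\ge0$, then $(1+v)t\ge0$. If $y<0$, then $(1+v)t\le O(1)$, because $z<f=O(1)$ and $t<0$ whenever $z\le0$. In both cases $y=O(\Lambda^{-2})$.

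It follows that $g=O(\Lambda^{-2})$, $z\ge2$ and $vt\ge1$. The first term in (7) is then $O(\Lambda^{-2})$, so $\|\nabla f\|=O(1/\Lambda)$. This is a contradiction for large $\Lambda$. $\square$

**Lemma 4.** *$\mathrm{RES}(\mathcal P(D,r))$ reduces to $\mathrm{RES}(\mathcal S(D,r))$.*

*Proof.* Let $\varphi=\sum_jx_j^D+q$. By the polarization identity
$$x_{i_1}\cdots x_{i_k}=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,(\sigma_1x_{i_1}+\dots+\sigma_kx_{i_k})^k,$$
we can write $q(x)=\sum_lq_l(a_l^\top x)$ with polynomially many univariate $q_l$ of degree at most $r$. Let $A$ have rows $a_l^\top$. We choose $\nu$ small and then $K$ large. We write $O_\nu$ when the hidden factor may also depend polynomially on $1/\nu$. For $w=(x,z)$, put
$$B=(\nu A,\,-I),\qquad T=\begin{pmatrix}I\\ \nu A\end{pmatrix},\qquad V(w)=\sum_jx_j^D+\sum_l\big(z_l^D+q_l(z_l/\nu)\big)=:\sum_iV_i(w_i).$$
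The new instance is $\psi=V+\frac K2\|Bw\|^2\in\mathcal S(D,r)$. Note that $BT=0$ and
$$\varphi_\nu(x):=V(Tx)=\varphi(x)+\nu^D\sum_l(a_l^\top x)^D.$$
Write $g=\nabla\psi=\nabla V+KB^\top Bw$ and $H=\nabla^2\psi=\nabla^2V+KB^\top B$. Suppose $\|Hg\|\le1/K$.

*Step 1: a bound independent of $K$.* Choose $C=O_\nu(1)$ so that $d_i:=V_i''(w_i)+C\ge1+w_i^{D-2}$ for all values of $w_i$. Let $\mathcal E=1+\sum_iw_i^D+K\|Bw\|^2$. If $\|g\|\ge1$, then
$$\sum_id_ig_i^2+K\|Bg\|^2=g^\top(H+CI)g\le(C+1)\|g\|^2 .$$
By the Cauchy–Schwarz inequality,
$$\|g\|^2=\sum_ig_iV_i'+K(Bg)^\top Bw\le\sqrt{C+1}\,\|g\|\Big(\sum_i\frac{(V_i')^2}{d_i}+K\|Bw\|^2\Big)^{1/2}.$$
Hence $g=O_\nu(\mathcal E^{1/2})$, and this also holds when $\|g\|<1$. On the other hand, $g^\top w\ge\mathcal E-O_\nu(1)$ and $w=O(\mathcal E^{1/D})$. Thus $\mathcal E=O_\nu(\mathcal E^{3/4})$, so $w$ and $g$ are $O_\nu(1)$.

*Step 2: recovering a solution.* Both $KB^\top Bw=g-\nabla V$ and $KB^\top Bg=Hg-(\nabla^2V)g$ are $O_\nu(1)$. Since $\|B^\top u\|\ge\|u\|$ for all $u$, the vectors $Bw$ and $Bg$ are $O_\nu(1/K)$. Equivalently,
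$$w=Tx+O_\nu(1/K),\qquad g=Tg_x+O_\nu(1/K),$$
where $g_x$ is the $x$-block of $g$. Multiplying $g$ and $Hg$ by $T^\top$ removes the terms containing $K$ and gives
$$T^\top Tg_x=\nabla\varphi_\nu(x)+O_\nu(1/K),\qquad\nabla^2\varphi_\nu(x)\,g_x=O_\nu(1/K).$$
Therefore $\nabla^2\varphi_\nu\,(I+\nu^2A^\top A)^{-1}\nabla\varphi_\nu=O_\nu(1/K)$. The left side differs from $\mathcal G\varphi(x)$ by $O(\nu^2(1+\|x\|)^{2D-3})$. Lemma 1 finishes the proof. $\square$

**Lemma 5.** *Let $(m,r)$ be $(4,8)$ or $(2,5)$, and let $D=2m^2$. Then $\mathrm{RES}(\mathcal S(D,r))$ reduces to $\mathrm{RES}(\mathcal P(2m,m+1))$.*

*Proof.* *Step 1: a gadget in two variables.* Let $\gamma(X,Z)=(X^m-Z)^2+Z^{2m}$. We claim that $\mathcal G\gamma$ vanishes only at the origin. Put
$$e=X^m-Z,\qquad t=\partial_Z\gamma=2mZ^{2m-1}-2e,\qquad v=2m(2m-1)Z^{2m-2}\ge0.$$
Take the $Z$-row of $\mathcal G\gamma=0$, and then the $X$-row plus $mX^{m-1}$ times the $Z$-row:
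$$(2+v)t=4m^2X^{2m-2}e,\qquad X^{m-1}\big(4m(m-1)X^{m-2}e^2+vt\big)=0 .$$
If $X=0$, then $t=2mZ^{2m-1}+2Z=0$, so $Z=0$. If $X\ne0$, then $t$ and $e$ have the same sign. They cannot both vanish, since that would force $Z=X=0$. As $m$ is even, the second equation gives $t<0$, and hence $e<0$. But then $Z>X^m>0$, which gives $t>0$. This proves the claim.

By the Łojasiewicz inequality, a polynomial map with an isolated zero at the origin has norm at least a constant times a power of the distance near that zero. Combining this with compactness and with (4) at infinity, we obtain absolute constants $c>0$ and $k_0\ge1$ such that
$$\|\mathcal G\gamma(W)\|\ge c\min\{\|W\|^{k_0},1\}(1+\|W\|)^{4m-3}\qquad\text{for all }W\in\mathbb R^2.\tag{9}$$

*Step 2: the new instance.* Let $\varphi=\sum_ix_i^D+q$. Form $\tilde q(x,z)$ from $q$ by replacing each univariate monomial $x_i^{a+mb}$, $0\le a<m$, with $x_i^az_i^b$. Then $\tilde q(x,x^m)=q(x)$, and $\deg\tilde q\le m+1$ for both choices of $(m,r)$. For large $\Lambda$, define
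$$\Psi(X,Z)=\sum_i\gamma(X_i,Z_i)+\Lambda^{-D}\tilde q(\Lambda X,\Lambda^mZ)\in\mathcal P(2m,m+1).$$
Suppose $\|\mathcal G\Psi(X,Z)\|\le\Lambda^{-2D-1}$. The last term of $\Psi$ has coefficients $O(1/\Lambda)$, so for every $i$,
$$\mathcal G\gamma(X_i,Z_i)=O\big(\Lambda^{-1}(1+\|(X,Z)\|)^{4m-3}\big).$$
Applying (9) to the block of largest norm gives $(X,Z)=O(\Lambda^{-1/k_0})$. Put
$$x=\Lambda X,\qquad z=\Lambda^mZ,\qquad\sigma=1+\|x\|+\|z\|^{1/m},\qquad\eta=\sigma/\Lambda.$$
Then $1/\Lambda\le\eta=O(\Lambda^{-1/(mk_0)})$, so $\eta$ is small.

*Step 3: recovering a solution.* In the variables $(x,z)$, the function $\Lambda^D\Psi$ equals
$$\psi=\tfrac K2\|x^m-z\|^2+V(x,z),\qquad K=2\Lambda^{D-2m},\qquad V=\sum_iz_i^{2m}+\tilde q .$$
We have $V(x,x^m)=\varphi(x)$. A derivative of $V$ of order $a$ in $x$ and order $b$ in $z$ is $O(\sigma^{D-a-mb})$. We denote such derivatives by subscripts. Let
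$$E=\operatorname{diag}(mx^{m-1}),\quad B=(E,\,-I),\quad T=\begin{pmatrix}I\\E\end{pmatrix},\quad\lambda=K(x^m-z),$$
and $C(u)=\operatorname{diag}\big(m(m-1)x_i^{m-2}u_i\big)$. The gradient $(g_x,g_z)$ and the Hessian $H$ of $\psi$ are
$$g_x=V_x+E\lambda,\qquad g_z=V_z-\lambda,\qquad H=KB^\top B+\nabla^2V+\begin{pmatrix}C(\lambda)&0\\0&0\end{pmatrix}.$$
After the change of variables, the hypothesis implies $\|H(g_x,\Lambda^{2m-2}g_z)\|\le\eta$. Put $\zeta=\Lambda^{2m-2}g_z-Eg_x$. Taking the $z$-rows, and separately multiplying by $T^\top$, gives
$$(KI+V_{zz})\zeta+(V_{zx}+V_{zz}E)g_x=O(\eta),\tag{10}$$
$$\big(C(\lambda)+T^\top\nabla^2V\,T\big)g_x+(V_{xz}+EV_{zz})\zeta=O(\eta\sigma^{m-1}).\tag{11}$$

Since $\sigma^{D-2m}\le\eta K$, equation (10) gives $\zeta=O(\eta\sigma^{m-1}(1+\|g_x\|))$. By the definition of $\zeta$, this implies $g_z=O(\eta\sigma^{1-m}(1+\|g_x\|))$. Substituting into the identity $g_x=T^\top\nabla V-Eg_z$ shows that $g_x=O(\sigma^{D-1})$. Consequently
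$$g_x=T^\top\nabla V+O(\eta\sigma^{D-1}),\qquad\zeta=O(\eta\sigma^{D+m-2}),$$
$$\lambda=V_z+O(\eta\sigma^{D-m}),\qquad x^m-z=\lambda/K=O(\eta\sigma^m).$$

At $z=x^m$, the chain rule gives $\nabla\varphi=T^\top\nabla V$ and $\nabla^2\varphi=C(V_z)+T^\top\nabla^2V\,T$. Moving $z$ by $O(\eta\sigma^m)$ changes these expressions by $O(\eta\sigma^{D-1})$ and $O(\eta\sigma^{D-2})$, respectively. The term containing $\zeta$ in (11) is $O(\eta\sigma^{2D-3})$. Hence (11) yields $\mathcal G\varphi(x)=O(\eta\sigma^{2D-3})$.

Finally, $\|z\|^{1/m}\le\|x\|+O(\eta^{1/m}\sigma)$, so $\sigma=O(1+\|x\|)$. Lemma 1 now applies. $\square$

*Proof of Theorem 3.* By Lemmas 2 and 3, $\mathrm{RES}(\mathcal P(32,8))$ is CLS-hard. Lemmas 4 and 5 carry the hardness along the chain
$$\mathcal P(32,8)\to\mathcal S(32,8)\to\mathcal P(8,5)\to\mathcal S(8,5)\to\mathcal P(4,3)\to\mathcal S(4,3).$$
The number of reductions is fixed, so their composition runs in polynomial time. In $\mathcal S(4,3)$, translating each coordinate by a rational removes the cubic terms. Translation commutes with $\mathcal G$, and the result has the form (3) up to an additive constant. $\square$

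## C PROOF OF THEOREM 2

We reduce from Theorem 3 and keep the conventions of Appendix B.

**The training set.** Let $\varphi$ be as in (3), let $\theta_0=\Pi_\Omega(1)\in(0,1]$, and let $\rho$ be small. Define
$$G=I-\frac{\rho^2}{96}A,\qquad e=\frac{\rho^3}{24(2-\theta_0)}\,b .$$
The positive examples are the columns of $G$, the columns of $-G$, and the vector $e$. There are $N=2d+1$ of them. The negative examples are the negations of these $N$ vectors. To obtain $p=k_+/(k_++k_-)$, repeat each positive example $k_+$ times and each negative example $k_-$ times. This changes neither $L_{\rm AVG}$ nor the class moments. Set $\alpha=2N$.

All features have norm at most 2, and
$$\delta=\frac{2e}N,\qquad S=\frac4NG^2+O(\rho^6),\qquad\alpha\ell=\big\|G^2+\tfrac12ee^\top\big\|=1+O(\rho^2).$$
The condition number of $L_{\rm AUC}$ is at most $(\|S\|+\|\delta\|^2)/\lambda_{\min}(S)=1+O(\rho^2)$. Thus restriction (a) holds for small $\rho$.

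**The gradient of $F$.** Let $\chi(t)=t-2\tanh(t/2)$, so that $\chi'(t)=\tanh^2(t/2)$. The derivative of $\log(1+\exp(t))+\log(1+\exp(-t))$ is $\tanh(t/2)$. Therefore
$$h(w)=(I-G^2)w+G\chi(Gw)+\big(1-\tanh(e^\top w/2)\big)e,$$
$$\nabla h(w)=I-G^2+G\operatorname{diag}\big(\chi'(Gw)\big)G+O(\rho^6).$$
By (2), we have $\nabla F(w)=\kappa\,\nabla h(w)\,r(w)$, where $\kappa=8p(1-p)/N$ and
$$r(w)=G^2h(w)-\tfrac{\theta_0}2e+O(\rho^6\|h(w)\|).$$
Ask for accuracy $\kappa\rho^7$, and let $w$ be any solution.

**Every solution is near the origin.** Put $v=Gw$. Since $|\chi(t)|\le|t|$ and $0\le\chi'\le1$, uniformly in $w$,
$$\nabla h=\operatorname{diag}(\chi'(v))+O(\rho^2),\qquad r=\chi(v)+O(\rho^2(1+\|v\|)).$$
Hence $\chi'(v_j)\chi(v_j)=O(\rho^2(1+\|v\|))$ for every $j$. There is an absolute constant $c>0$ with $|\chi'(t)\chi(t)|\ge c\min\{|t|^5,|t|\}$. Applying this to the coordinate of largest absolute value gives
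$$\sigma:=\rho+\|w\|=O(\rho^{2/5}).$$

**Recovering a solution.** Write $w=\rho x$, so that $\sigma=\rho(1+\|x\|)$. We have
$$\chi(t)=\frac{t^3}{12}+O(|t|^5),\qquad\chi'(t)=\frac{t^2}4+O(t^4),\qquad I-G^2=\frac{\rho^2}{48}A+O(\rho^4).$$
Together with $(1-\theta_0/2)e=\rho^3b/48$, these give
$$r=\frac{\rho^3}{48}\big(4x^3+Ax+b\big)+O(\sigma^5),\qquad\nabla h=\frac{\rho^2}{48}\big(12\operatorname{diag}(x^2)+A\big)+O(\sigma^4).$$
The expressions in parentheses are $\nabla\varphi(x)$ and $\nabla^2\varphi(x)$. Multiplying,
$$\kappa^{-1}\nabla F(w)=\frac{\rho^5}{48^2}\,\mathcal G\varphi(x)+O(\sigma^7).$$
The left side has norm at most $\rho^7\le\sigma^7$. Therefore
$$\mathcal G\varphi(x)=O(\sigma^7/\rho^5)=O\big(\rho^{4/5}(1+\|x\|)^5\big).$$
Lemma 1 with $D=4$ gives $\|\mathcal G\varphi(x)\|\le\epsilon$. This proves (a).

**A prescribed value of $\alpha\ell$.** Let $\tau=k_1/k_2>1$, and add a coordinate $w_0$ with unit vector $u_0$. Before forming the negative examples and the repetitions, append $k_1k_2$ copies of each of $\pm u_0/k_2$ to the positive list. Now $N=2d+1+2k_1k_2$, and we again set $\alpha=2N$.

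The CE loss separates into a function of $w_0$ and a function of $w$. The matrix $S$ is block diagonal, and $\delta$ has no $w_0$-component. Thus $F=F_0(w_0)+F_1(w)$, where $\nabla F_1$ obeys all the formulas above with the new $N$. The same decoding therefore works.

The new diagonal entry of $\alpha\nabla^2L_{\rm AVG}(0)$ is $\tau$. For small $\rho$ we get $\alpha\ell=\max\{\tau,1+O(\rho^2)\}=\tau$, which proves (b). Completeness of both problems follows from Theorem 1. $\square$
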